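# Minimal Recalibration Schedules for Polynomial Signal Estimation using Sensors with AR(1) Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a drifting sensor must be recalibrated so that, after a fixed start-up period, the Cramér-Rao bound for the current signal value never exceeds a tolerance $\varepsilon$. The signal is a polynomial of known degree $P\ge1$. The error is Gaussian white noise plus AR(1) drift with parameter $\rho\in[0,1]$, and calibrations reset the drift at deterministic times. Over $N$ samples, the minimum number of calibrations is
$$\frac{P(P+1)\ln N_*+\ln\ln N_*}{\ln(1+\varepsilon/v)}+O(1),$$
uniformly in $N$ and $\rho$. Here $N_*=\max\{3,\min\{N,(1-\rho)^{-2}\}\}$ and $v$ is an explicit noise constant. For $\rho=1$, geometric schedules minimize the limiting peak variance for their budget, simultaneously for all degrees and noise levels. For $\rho=1$ we also treat every tolerance $\varepsilon n^\alpha$ with $-1<\alpha\le1$. Growing tolerances that are tighter than the drift variance need order $\ln\ln N$ calibrations, and at $\alpha=1$ the sharp coefficient is a step function of $\varepsilon$. The constant-tolerance result extends to networks with unequal calibration costs.

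## I. Introduction

### A. The cost of calibration

Kar, Varshney and Palaniswami [1] derived Cramér-Rao bounds (CRBs) for a polynomial signal observed by drifting sensors. They showed that under random-walk drift the constant term cannot be estimated consistently. They also noted that drift makes repeated calibration necessary, at a cost to the operator. In their analysis, however, the last calibration precedes the first observation.

We allow calibrations during the observation period and ask: *what is the smallest number that keeps the running estimate accurate, and when should they be made?* For random-walk drift, a periodic schedule meeting a fixed tolerance uses order $N$ calibrations. The true minimum is logarithmic in $N$, and we find it up to an additive constant.

### B. Models of signal, drift and calibration

As in [1], a sensor reports
$$z_n=x_n+d_n+w_n,\qquad x_n=\sum_{p=0}^P\beta_pn^p,\qquad n\ge1,$$
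where the $\beta_p$ are unknown and $w_n\sim\mathcal N(0,\sigma^2)$. A *schedule* is a set of integers $\mathcal T=\{1=t_1<t_2<\cdots\}$. The drift is
$$d_n=\begin{cases}\delta_n,&n\in\mathcal T,\\ \rho d_{n-1}+\delta_n,&n\notin\mathcal T,\end{cases}\qquad \delta_n\sim\mathcal N(0,\gamma\sigma^2).$$
All the $w_n$ and $\delta_n$ are independent. The schedule $\{1\}$ is the calibrated case $\tau=1$ of [1].

### C. Related work

Hurst et al. [2] distribute a given calibration budget among sensors according to predicted uncertainty, and evaluate their method experimentally. Trimpe and D'Andrea [3] study the triggering of measurements by an error variance. The threshold rule below is of that kind.

Our use of the log-determinant of the information matrix as a potential is standard in online learning [4], [5]. Cohen, Musco and Pachocki [5] use it to bound, up to multiplicative constants, the number of rows retained in online matrix approximation. The leading term of our formula also parallels the condition for stabilizing an unstable system over a Gaussian channel [6].

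*Our contribution is the sharp calibration count for drifting sensors, with a converse over all deterministic schedules.* It includes the second-order term, the cutoff at $(1-\rho)^{-2}$ samples, and the doubly logarithmic regime, which we treat by a different method. We know of no earlier determination of these quantities, even to leading order.

Section II formulates the problem. Section III gives the single-sensor results, Section IV treats networks, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

We make three assumptions.

1. *Known model:* $P\ge1$, $\sigma^2>0$, $\gamma>0$ and $\rho\in[0,1]$ are known, and one polynomial describes the entire record.
2. *Calibration by reset:* A calibration resets the drift. The removed offset is not reported.
3. *Deterministic schedule:* $\mathcal T$ is known to the estimator and does not depend on the readings.

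### A. Maximum-likelihood estimation and the real-time bound

Let $J_n$ be the Fisher information matrix of $z_1,\dots,z_n$ for $\boldsymbol\beta$. For a polynomial $h$ of degree at most $P$, write $J_n(h)$ for the quadratic form of $J_n$ at the coefficient vector of $h$. For $n>P$, the CRB for the current value $x_n$ is
$$V_n=\max_{h\ne0}\frac{h(n)^2}{J_n(h)}=\max_h\,\{2h(n)-J_n(h)\}.\tag{1}$$
The model is linear and Gaussian, so the maximum-likelihood estimator attains this bound.

### B. Calibration budget

Put $K(n)=|\mathcal T\cap[1,n]|$. Calibrating at every instant makes the errors white and gives $V_n=O(1/n)$, independently of $\rho$. Given $\varepsilon>0$, fix $n_0>P$ so that this schedule has $V_n\le\varepsilon$ for all $n\ge n_0$. We seek
$$K_{\min}(N)=\min\{K(N):V_n\le\varepsilon\text{ for all }n_0\le n\le N\}.$$
The answer involves the constant
$$v=\frac{\sigma^2}{2}\Big[1+\gamma-\rho^2+\sqrt{(1+\gamma-\rho^2)^2+4\gamma\rho^2}\Big],\tag{2}$$
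which lies between $\gamma\sigma^2$ and $(1+\gamma)\sigma^2$. At $\rho=1$ it equals $1/\xi_2^{(1)}$, the residual variance for a constant signal found in [1].

## III. Main Result: Single Sensor Case

### A. Computation of the Fisher information

In this subsection and in the single-sensor proofs we take $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $P,\gamma,\varepsilon,n_0$, but not on $\rho$, the time or the schedule.

A *segment* runs from one calibration to the instant before the next. Let $t(n)$ be the latest calibration at or before $n$, and let $a(n)=n-t(n)+1$ be the age. Put $\kappa=1/(1+\gamma)$ and $Dh(n)=h(n)-\rho h(n-1)$. Define
$$r_1=1+\gamma,\qquad r_{a+1}=1+\gamma+\rho^2(1-1/r_a),$$
$$g_a=\prod_{i<a}\frac{\rho}{r_i},\qquad G_a=\sum_{i\le a}\frac{g_i^2}{r_i}.$$

**Lemma 1.** *We have $G_a\ge\kappa$ and $0\le1/v-G_a\le C\kappa^a$. For every schedule,*
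$$\kappa\sum_{t_k\le n}h(t_k)^2\le J_n(h)\le C\sum_{t_k\le n}h(t_k)^2+C\sum_{m=2}^n(Dh(m))^2,\tag{3}$$
$$V_n\le \frac{C}{n(1-\rho)^2}\qquad(\rho<1,\ n>P).\tag{4}$$
*Suppose $\rho=1$, and let $\ell_k$ count the readings of segment $k$ up to time $n$. Put $A=\sum_{t_k\le n}G_{\ell_k}h(t_k)^2$ and $B=\gamma^{-1}\int_0^nh'(t)^2dt$. Then*
$$|J_n(h)-A-B|\le C\sqrt{AB\,K(n)/n}+CB\,K(n)/n.\tag{5}$$

*Proof.* See Appendix A.

Thus a long segment supplies, in effect, one reading of variance $v$ at its start, together with information on the derivative of the signal.

Let $E_t$ be the functional $h\mapsto h(t)$. We credit the current segment in advance with all of its initial information by setting
$$\widetilde J_n=J_n+(1/v-G_{a(n)})E_{t(n)}^2,\qquad \Phi_n=\ln\det\widetilde J_n.$$
For a linear functional $F$, let $\|F\|_n^2=\max_{h\neq0} F(h)^2/J_n(h)$. Put $U_n=\|E_n\|_{n-1}^2$ and $\zeta_n=1/n+1-\rho$.

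**Lemma 2.** *There is a constant $n_1$ with the following property. Suppose $n\ge n_1$ and $V_m\le\varepsilon$ for $n_0\le m<n$. Then, for $t,t'\in[0,n]$,*
$$\|E_t-E_{t'}\|_{n-1}\le C|t-t'|/n,\qquad U_n\le V_{n-1}+C/n.\tag{6}$$
*Moreover,*
$$|\Phi_n-\Phi_{n-1}|\le C(\kappa^{a(n)}\zeta_n+\zeta_n^2)\qquad(n\notin\mathcal T),\tag{7}$$
$$-C\kappa^{a(n-1)}\le\Phi_n-\Phi_{n-1}-\ln(1+U_n/v)\le0\qquad(n\in\mathcal T).\tag{8}$$

*Proof.* See Appendix A.

### B. Constant tolerance for $0\le\rho\le1$

The *threshold rule* calibrates at every instant up to a sufficiently large constant $n_2$. Afterwards it calibrates at $n$ only if $V_n$ would otherwise exceed $\varepsilon$. It uses neither the readings nor the horizon.

**Proposition 1.** *Let $N_*=\max\{3,\min\{N,(1-\rho)^{-2}\}\}$, where $(1-\rho)^{-2}=\infty$ at $\rho=1$. Then*
$$K_{\min}(N)=\frac{P(P+1)\ln N_*+\ln\ln N_*}{\ln(1+\varepsilon/v)}+O(1).\tag{9}$$
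*For fixed $P,\gamma,\sigma,\varepsilon,n_0$, the error is bounded uniformly over $N\ge n_0$ and $\rho\in[0,1]$. The threshold rule meets the tolerance and attains (9).*

*Proof.* See Appendix B.

*Remark 1.1: Interpretation.* In logarithmic time the mode $n^p$ grows at rate $p$, so the total growth rate is $P(P+1)/2$. A calibration made at variance $\varepsilon$ supplies $\frac12\ln(1+\varepsilon/v)$ nats. The leading coefficient is the ratio of these quantities. The second term arises because an optimal schedule necessarily accumulates information of order $\ln N_*$ on $\beta_0$.

*Remark 1.2: Lifetime budget.* For $\rho<1$, finitely many calibrations suffice forever. As $\rho\to1$, their number is asymptotic to
$$\frac{2P(P+1)}{\ln(1+\varepsilon/v)}\ln\frac1{1-\rho}.$$
The count saturates at the *square* of the drift's correlation time.

### C. Geometric schedules for $\rho=1$

**Proposition 2.** *Let $\rho=1$ and $q>1$. Every schedule with $K(N)\le(1+o(1))\log_qN$ satisfies*
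$$\limsup_{n\to\infty}V_n\ge v\big(q^{P(P+1)}-1\big).\tag{10}$$
*The schedule $\{\lceil q^k\rceil:k\ge0\}$ attains equality. For this schedule, as $N\to\infty$ along $N=\lceil q^k\rceil-1$, we have $[J_N^{-1}]_{0,0}\sim v/\log_qN$ and*
$$[J_N^{-1}]_{p,p}\sim\frac{v(q^{2p}-1)}{N^{2p}}\prod_{\substack{1\le l\le P\\ l\ne p}}\Big(\frac{q^{p+l}-1}{q^p-q^l}\Big)^2,\qquad1\le p\le P.\tag{11}$$

*Proof.* See Appendix C.

*Remark 2.1: Universality.* The same schedule is optimal in (10) for every $P$, $\gamma$ and $\sigma$.

*Remark 2.2: Comparison with one calibration.* In [1], the bound for $\beta_0$ has a positive limit, and the bound for $\beta_p$, $p\ge1$, has order $N^{1-2p}$. Logarithmically many calibrations restore consistency of $\beta_0$ and gain a factor of order $N$ for every other coefficient.

### D. Time-varying tolerance for $\rho=1$

Without recalibration, (5) gives $V_n\sim\gamma\sigma^2n$. Calibration at every instant gives order $1/n$. Proposition 1 covers the exponent $0$, and we now treat the others in $(-1,1]$. Call a schedule *$(\varepsilon,\alpha)$-feasible* if $V_n\le\varepsilon n^\alpha$ for all sufficiently large $n$.

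**Proposition 3.** *Let $\rho=1$ and $\varepsilon>0$.*

*(a) If $\alpha=-\lambda$ with $0<\lambda<1$, the infimum of $\limsup_N K(N)/N^\lambda$ over feasible schedules is*
$$\frac{(P+1)(P+\lambda)\,v}{\lambda\varepsilon}.$$

*(b) Suppose either $0<\alpha<1$, or $\alpha=1$ and $\varepsilon<\gamma\sigma^2$. In the first case put $j=P$ and $\chi=0$. In the second put*
$$\nu=P\sqrt{1-\varepsilon/(\gamma\sigma^2)},\qquad j=\lceil\nu\rceil,\qquad\chi=\mathbf 1\{\nu\text{ is an integer}\}.$$
*Let $b>1$ be the unique solution of*
$$2\sum_{i=1}^j(1-b^{-i})+\chi(1-b^{-1})=\alpha.\tag{12}$$
*Every feasible schedule has $K(N)\ge\ln\ln N/\ln b-O(1)$, where the constant may depend on the schedule. For sufficiently large $\Lambda$, the schedule $\{1\}\cup\{\lceil\Lambda\exp(b^k)\rceil:k\ge2\}$ is feasible and has $K(N)=\ln\ln N/\ln b+O(1)$.*

*(c) If $\alpha=1$ and $\varepsilon\ge\gamma\sigma^2$, two calibrations suffice.*

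*Proof.* See Appendix D.

*Remark 3.1: A staircase.* Improving permanently on the drift variance by any fixed factor requires order $\ln\ln N$ calibrations. The coefficient changes only at $\varepsilon/(\gamma\sigma^2)=1-(j/P)^2$, and it takes a separate value at each of these interior thresholds. The reason is that the calibrations need only pin down the $j+1$ lowest coefficients. The drifting readings estimate the remaining ones well enough.

### E. Numerical illustration

The following values are evaluations of the formulas. Take $\rho=1$, $\gamma=0.1$ and $\varepsilon=\sigma^2$, so that $v\approx0.370\,\sigma^2$. In the long run, each tenfold extension of the horizon costs about $3.5$ calibrations for a linear signal and $10.6$ for a quadratic one.

For $P=2$ and tolerance $\varepsilon n$, the schedule in Proposition 3(b) has $t_{k+1}\asymp t_k^b$ with these exponents:

| $\varepsilon/(\gamma\sigma^2)$ | $(0,3/4)$ | $3/4$ | $(3/4,1)$ |
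|---|---|---|---|
| $b$ | $(1+\sqrt7)/3$ | $3/2$ | $2$ |

## IV. Multiple Sensors

Let $M$ sensors with independent errors observe the same signal, and let $V_n$ be the CRB from all their readings. Sensor $m$ has parameters $(\sigma_m^2,\gamma_m,\rho_m)$, the constant $v_m$ from (2), its own schedule, and a cost $\pi_m>0$ per calibration. Choose $n_0$ so that calibrating all sensors at every instant meets the tolerance from $n_0$ on. Define $N_*$ using $\rho=\min_m\rho_m$.

**Proposition 4.** *The least total cost of ensuring $V_n\le\varepsilon$ for $n_0\le n\le N$ is*
$$\big[P(P+1)\ln N_*+\ln\ln N_*\big]\min_m\frac{\pi_m}{\ln(1+\varepsilon/v_m)}+O(1),$$
*uniformly in $N$ and the $\rho_m$, with $M$ and the other parameters fixed. It is attained up to $O(1)$ by recalibrating only one sensor after start-up.*

*Proof.* See Appendix E.

Additional identical sensors therefore change the budget by only a bounded amount. For tight tolerances the best sensor to maintain minimizes $\pi_mv_m$. For loose tolerances it is one with the lowest cost $\pi_m$.

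## V. Conclusion

For polynomial signals in Gaussian AR(1) drift and white noise, we found the minimum number of deterministic calibrations for a constant tolerance up to an additive constant. For random-walk drift we also found the sharp budget for power-law tolerances. We have not treated randomized or data-dependent schedules whose tolerance is imposed only on average, or signals that are only locally polynomial.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Errors on different segments are independent. Within a segment, the Kalman filter for $d+w$ has innovation variances $r_a$. Its whitening filter sends a sequence $h$ to $e_m=h(m)$ at age one, and to $e_m=Dh(m)+\rho e_{m-1}/r_{a-1}$ at age $a>1$. Hence, with $a=a(m)$,
$$J_n(h)=\sum_{m\le n}\frac{\big(g_ah(t(m))+R_m(h)\big)^2}{r_a},\qquad R_m(h)=\sum_{i=0}^{a-2}c_{a,i}\,Dh(m-i).\tag{13}$$
Here $c_{a,i}=\prod_{l=1}^i(\rho/r_{a-l})\le\kappa^i$ and $g_a\le\kappa^{a-1}$. Keeping only the terms of age one gives the left side of (3). Young's convolution inequality gives the right side.

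By (13), $G_a$ is the information on $\mu$ in one segment of length $a$ with signal $\mu\rho^{i-1}$. Consider a segment of length $a+1$ and condition on $y=\mu+d_1$. The first reading carries information $1$ on $y$. The others form a fresh segment and carry $\rho^2G_a$. Since $y\sim\mathcal N(\mu,\gamma)$,
$$1/G_{a+1}=\gamma+1/(1+\rho^2G_a).$$
The positive fixed point is $1/v$, so $G_a\uparrow1/v$. The bound on $g_a$ gives the rate.

For (4), the matrix taking $(\delta_m)$ to $(d_m)$ has nonnegative entries, with row and column sums at most $1/(1-\rho)$. The error covariance is therefore at most $(1+\gamma(1-\rho)^{-2})I$. Combine this with the polynomial inequality $h(n)^2\le Cn^{-1}\sum_{m\le n}h(m)^2$.

Now let $\rho=1$. The recursion for $r_a$ contracts by the factor $\kappa^2$, and its limit $r$ satisfies $(r-1)^2=\gamma r$. The sums $S_a=\sum_ic_{a,i}$ obey $S_{a+1}=1+S_a/r_a$, so $S_a=r/(r-1)+O(\kappa^a)$.

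Put $\mu=\max_{[0,n]}|h'|$. Equivalence of norms on polynomials gives $\mu^2\le CB/n$ and $|h''|\le C\mu/n$ on $[0,n]$. Consequently
$$R_m(h)^2/r_a=h'(m)^2/\gamma+O\big(\mu^2(\kappa^a+1/n)\big).$$
These terms sum to $B+O(K(n)\mu^2)$. The terms $g_a^2h(t(m))^2/r_a$ sum to $A$. The cross terms total at most $C\mu\sum_k|h(t_k)|\le C\mu\sqrt{K(n)A}$ in absolute value. This proves (5). ∎

**Lemma 2.** Write $H(s)=h(ns)$, and let $|H|$ be the Euclidean norm of its coefficients. For $n_0\le m<n$ we have $h(m)^2\le\varepsilon J_m(h)\le\varepsilon J_{n-1}(h)$. Interpolation at $P+1$ nearly equispaced integers in $[n/2,n-1]$ gives, for $n\ge n_1$,
$$|H|^2\le CJ_{n-1}(h).\tag{14}$$
This implies $\|E_t\|_{n-1}\le C$ on $[0,n]$ and the first part of (6). The second part follows from $\|E_{n-1}\|_{n-1}^2=V_{n-1}$. It also follows that $\|R_n\|_{n-1}\le C\zeta_n$.

If $n\notin\mathcal T$, then (13) gives
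$$\widetilde J_n-\widetilde J_{n-1}=(2g_aE_{t(n)}R_n+R_n^2)/r_a.$$
Every convex combination $F$ of $\widetilde J_n$ and $\widetilde J_{n-1}$ dominates $J_{n-1}$. Along the line joining them, the derivative of $\ln\det F$ is $\operatorname{tr}F^{-1}(\widetilde J_n-\widetilde J_{n-1})$. Its absolute value is at most
$$2g_a\|E_{t(n)}\|_{n-1}\|R_n\|_{n-1}+\|R_n\|_{n-1}^2,$$
which proves (7).

If $n\in\mathcal T$, then $\widetilde J_n=J_{n-1}+E_n^2/v$. The matrix determinant lemma gives
$$\Phi_n=\ln\det J_{n-1}+\ln(1+U_n/v),\qquad 0\le\Phi_{n-1}-\ln\det J_{n-1}\le C\kappa^{a(n-1)}.$$
This proves (8). ∎

## Appendix B: Proof of Proposition 1

Put $L=\ln(1+\varepsilon/v)$, which lies between two positive constants. We will use
$$(1-\rho)\ln N_*\le C,\qquad\sum_{m\le CN_*}\zeta_m^2\le C.\tag{15}$$

**Achievability.** Suppose the threshold rule has met the tolerance so far and triggers at $t>n_2$. An extra reading cannot increase a CRB, so $U_t>\varepsilon$. By (6), $U_t\le\varepsilon+C/t$. After calibration $J_t=J_{t-1}+\kappa E_t^2$, and so
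$$V_t=\frac{U_t}{1+\kappa U_t}\le\varepsilon'$$
for a constant $\varepsilon'<\varepsilon$, provided $n_2$ is large. By induction the rule always meets the tolerance.

If $t'$ is the next trigger, (6) gives
$$\sqrt\varepsilon<\sqrt{U_{t'}}\le\sqrt{\varepsilon'}+C(t'-t)/t'.$$
Hence $t'\ge(1+c)t$. By (4), no trigger occurs after $C(1-\rho)^{-2}$.

Suppose there are $k\ge1$ triggers up to $N$, the last at $T$. Then $T\le CN_*$ and $k\le C\ln N_*$. Sum (7) and (8) over $n_2<n\le T$. The errors are bounded, by (15) and the geometric growth of the triggers. Since $\Phi_{n_2}\ge-C$, we get $\Phi_T\ge kL-C$.

The upper bound in (3) also holds for $\widetilde J_T$. Together with geometric growth, it gives
$$[\widetilde J_T]_{0,0}\le C\ln N_*,\qquad[\widetilde J_T]_{p,p}\le CT^{2p}\quad(p\ge1).$$
Hadamard's inequality now yields $kL\le P(P+1)\ln N_*+\ln\ln N_*+C$.

**Converse.** We may assume $N_*$ is large. Take an optimal schedule, and put $n=\lfloor N_*\rfloor$ and $K=K(n)$. By achievability, $K\le C\ln n$. We bound $\det J_n$ from both sides.

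*Step 1: $\ln\det J_n\le KL+C$.* Let $k_0$ be the largest $k\le K$ with $t_k\le\max\{n_1,k^2\}$. The instant $m_0=\max\{n_1,t_{k_0}\}$ lies in segment $k_0$. By (3), the entries of $\widetilde J_{m_0}$ are at most $Cm_0^{2P+1}$ in absolute value, so
$$\Phi_{m_0}\le C\ln(k_0+1)+C\le k_0L+C.$$
Each later calibration has $t_k>k^2$. By (6) and (8), it increases $\Phi$ by at most $L+C/k^2$. By (7) and (15), the other instants contribute at most
$$C+C\sum_{k_0<k\le K}(k^{-2}+1-\rho)+C\sum_{m\le n}\zeta_m^2\le C.$$
Since $\ln\det J_n\le\Phi_n$, the claim follows.

*Step 2: at least $c\ln n$ dyadic intervals $(2^{i-1},2^i]$ contain a calibration made by time $n$.* Apply (1) and (3) to $h(t)=t$, using $(1-\rho)^2\le1/n$. For $n_0\le m\le n$,
$$m^2/\varepsilon\le C\sum_{t_k\le m}t_k^2+Cm+Cm^3/n.$$
Thus, for a large constant $C_0$,
$$\sum_{t_k\le m}(t_k/m)^2\ge c\qquad(C_0\le m\le n/C_0).\tag{16}$$
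This range contains $I\ge\frac12\log_2n$ powers of two. Call such a power $m$ *empty* if $(2^{-l}m,m]$ contains no calibration. Summing (16) over the empty powers shows that their number is at most $C4^{-l}K$. For a large constant $l$, this is at most $I/2$. Each dyadic interval lies in at most $l$ of these windows, so at least $I/(2l)$ dyadic intervals are occupied.

*Step 3: $\det J_n\ge c\,n^{P(P+1)}\ln n$.* If $h(0)\ne0$, write $h(t)=h(0)\prod_i(1-t/\omega_i)$ over the complex roots $\omega_i$. A factor has modulus at least $1/2$ unless $|\omega_i|/2<t<3|\omega_i|/2$. Hence $|h(t)|\ge2^{-P}|h(0)|$ outside at most $3P$ dyadic intervals. Step 2 and (3) give
$$J_n(h)\ge c\,h(0)^2\ln n.$$
Average this with (14). In the coefficients of $H(s)=h(ns)$, the form $J_n$ then dominates $c\operatorname{diag}(\ln n,1,\dots,1)$. Returning to the coefficients of $h$ multiplies the determinant by $n^{P(P+1)}$.

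Steps 1 and 3 give the lower bound in (9). ∎

## Appendix C: Proof of Proposition 2

If (10) failed, we could choose $\varepsilon$ strictly between its two sides. Proposition 1, with $n_0$ large, would then give $K(N)\ge(1+c)\log_qN$ for large $N$. This contradicts the hypothesis.

For the geometric schedule, let $T=\lceil q^k\rceil$ and $H(s)=h(Ts)$. Let $n$ lie in the segment just before $T$, with $k\to\infty$ and $a(n)\to\infty$. In (5) we have $A\ge c|H|^2$ and $B\le C|H|^2/n$. Hence $J_n=(1+o(1))A$, uniformly in $h$.

In the coefficients of $H$, the $(0,0)$ entry of $A$ is $k/v+O(1)$, and the rest of its first row is bounded. By dominated convergence, the remaining block tends to $\Gamma/v$, where
$$\Gamma_{p,l}=\sum_{i\ge1}q^{-i(p+l)}=\frac1{q^{p+l}-1},\qquad1\le p,l\le P.$$
Block inversion gives $[J_n^{-1}]_{0,0}\sim v/k$ and, in these coordinates, $J_n^{-1}\to\operatorname{diag}(0,v\Gamma^{-1})$.

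The matrix $\Gamma$ is a $q$-analogue of the Hilbert matrix; see [7]. Since $\Gamma_{p,l}=q^{-l}/(q^p-q^{-l})$, Cauchy's determinant formula gives the diagonal of its inverse, which is (11).

It also follows that $V_n=vf(n/T)+o(1)$, where
$$f(s)=(s,\dots,s^P)\,\Gamma^{-1}(s,\dots,s^P)'=s^2\sum_{i<P}\phi_i(s)^2.$$
Here the $\phi_i$ are the orthonormal polynomials for masses $q^{-2l}$ at the points $q^{-l}$, $l\ge1$. Their zeros lie in $(0,1/q)$, so $f$ increases on $[1/q,1]$.

Let $Q=\operatorname{diag}(q,\dots,q^P)$. Then $\Gamma+\mathbf1\mathbf1'=Q\Gamma Q$. Taking determinants gives $1+f(1)=q^{P(P+1)}$.

Finally, for $n\ge T$ with $n-T$ bounded, $V_n\le\|E_n\|_{T-1}^2\to vf(1)$. Every sequence of times has a subsequence on which the age is bounded or tends to infinity. Hence $\limsup V_n=vf(1)$. ∎

## Appendix D: Proof of Proposition 3

Here constants may also depend on $\alpha$ and, in the converses, on the schedule.

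**Part (a).** Suppose a feasible schedule has $K(N)\le\Lambda N^\lambda$ for large $N$. Then $t_k\ge(k/\Lambda)^{1/\lambda}$ for large $k$, so $\sum_k1/t_k<\infty$. Lemma 2 gives
$$\ln\det J_n\le\frac\varepsilon v\sum_{k\le K(n)}t_k^{-\lambda}+O(1)\le\frac{\varepsilon\Lambda\lambda}{v}\ln n+O(1).$$
The interpolation argument for (14) now gives $J_n(h)\ge cn^\lambda|H|^2$. Hence $\ln\det J_n\ge(P+1)(P+\lambda)\ln n-O(1)$. Comparing the two bounds gives the required lower bound on $\Lambda$.

Conversely, calibrate at $1$ and at $\lceil(k/\Lambda)^{1/\lambda}\rceil$, $k\ge1$. The segment lengths tend to infinity. By (5) and a Riemann sum, uniformly in $H(s)=h(ns)$,
$$J_n(h)=(1+o(1))\frac{\Lambda\lambda n^\lambda}{v}\int_0^1H(s)^2s^{\lambda-1}ds.$$
The matrix $S=[1/(p+l+\lambda)]_{p,l=0}^P$ satisfies $ZS+SZ=\mathbf1\mathbf1'$ for $Z=\operatorname{diag}(p+\lambda/2)$. Therefore $\mathbf1'S^{-1}\mathbf1=2\operatorname{tr}Z=(P+1)(P+\lambda)$, and
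$$n^\lambda V_n\to\frac{(P+1)(P+\lambda)v}{\lambda\Lambda}.$$
Every $\Lambda$ above the stated infimum thus gives a feasible schedule.

**Part (c).** The reading $z_n$ is unbiased for $x_n$. After a second calibration at $t_2\ge1+1/\gamma$, its variance is $1+\gamma(n-t_2+1)\le\gamma n$.

**Part (b): preliminaries.** The left side of (12) increases from $0$ to $2j+\chi$, so $b$ exists and is unique.

Write $H(s)=h(ns)$ and let $\|\cdot\|$ be the $L^2[0,1]$ norm. Then $B=\|H'\|^2/(\gamma n)$. Applying the arithmetic-geometric mean inequality in (5) gives
$$\tfrac12A+\Big(1-\frac{CK(n)}n\Big)B\le J_n(h)\le\tfrac32A+\Big(1+\frac{CK(n)}n\Big)B.\tag{17}$$

For $0\le i\le P$, let $W_i(0)=0$ and let $W_i'$ be the orthogonal projection of $1$ onto $\operatorname{span}\{s^i,\dots,s^{P-1}\}$. In particular $W_P=0$. The classical Müntz distance formula [8] states that the distance from $1$ to the span of distinct powers $s^l$, $l\ge0$, is $\prod_l l/(l+1)$. Hence
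$$\theta_i:=\|W_i'\|^2=1-(i/P)^2.$$
Equivalently, $\theta_i$ is the best constant in $H(1)^2\le\theta_i\|H'\|^2$ for $H$ divisible by $s^{i+1}$.

When $\alpha=1$, the definition of $j$ says that $\theta_j\le\varepsilon/\gamma<\theta_{j-1}$. Equality holds exactly when $\chi=1$.

For an index $k$ and a time $n$, put
$$s_i=t_{k-i}/n,\qquad\Pi=s_0s_1\cdots s_{j-1},$$
with $t_l=1$ for $l\le0$.

**Part (b): converse.** Take a feasible schedule, a large $n$, and $k=K(n)$. We claim that, for a small constant $s_*$,
$$s_0\le s_*\quad\Longrightarrow\quad k\,n^\alpha s_0^\chi\,\Pi^2\ge c.\tag{18}$$
Let $\omega(s)=\prod_{i<j}(s-s_i)$. It vanishes at the last $j$ scaled calibration times, and $|\omega|\le\Pi$ at all earlier ones. Also $k/n\le s_0$.

If $\alpha<1$, take $H=\omega$ in (1) and (17). This gives $\varepsilon n^\alpha\ge c/(k\Pi^2+1/n)$, which implies (18) for large $n$.

If $\alpha=1$, let $0<\eta\le1$ and $\Delta=\theta_{j-1}-\theta_j>0$. Write
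$$W=W_j+\eta(W_{j-1}-W_j)=s^jY(s).$$
The polynomial $Y$ has bounded coefficients, and $|Y(s)|\le C(\eta+s)$ on $[0,1]$. Orthogonality of the nested projections gives
$$2W(1)-\|W'\|^2=1-\|1-W'\|^2=\theta_j+(2\eta-\eta^2)\Delta.$$
The coefficients of $\omega Y-W$ are $O(s_0)$. Insert $H=\gamma n\,\omega Y$ in the second form of (1) and use (17):
$$\frac\varepsilon\gamma\ge\frac{V_n}{\gamma n}\ge\theta_j+(2\eta-\eta^2)\Delta-C_1s_0-Ckn\Pi^2(\eta+s_0)^2.$$

If $\chi=0$, take $\eta=1$ and use $\varepsilon/\gamma<\theta_{j-1}$ to obtain (18). If $\chi=1$, take $\eta=(C_1+1)s_0/\Delta$. Since $\varepsilon/\gamma=\theta_j$ and $2\eta-\eta^2\ge\eta$, we get $s_0\le Ckn\Pi^2s_0^2$. This is again (18).

For fixed $k$, the product in (18) tends to zero as $n\to\infty$. The schedule is therefore infinite. Apply (18) at $n=t_{k+1}-1$ and put $u_k=\ln t_k$. For large $k$,
$$u_{k+1}\le\max\Big\{u_k,\ \frac{\chi u_k+2\sum_{i<j}u_{k-i}}{2j+\chi-\alpha}\Big\}+C\ln k.$$
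The first entry of the maximum covers the case $s_0>s_*$.

Let $\bar u_k=\max_{l\le k}u_lb^{-l}$. By (12), both entries are at most $\bar u_kb^{k+1}$. Thus $\bar u_{k+1}\le \bar u_k+Cb^{-k}\ln k$, and $\bar u_k$ is bounded. Finally $\ln N<u_{K(N)+1}\le Cb^{K(N)}$, which is the lower bound.

**Part (b): achievability.** Let $\theta(s_0,\dots,s_j)$ be the best constant in $H(1)^2\le\theta\|H'\|^2$ for $H$ divisible by $\prod_{i\le j}(s-s_i)$. For $j=P$ it is zero.

For $j<P$, the form $\|H'\|^2$ is positive definite in the quotient polynomial. So $\theta$ is a smooth symmetric function, equal to $\theta_j$ at the origin. Restricting the integral to $[u,1]$ and rescaling gives $\theta(u,\dots,u)\le(1-u)\theta_j$. Each partial derivative at the origin is therefore at most $-\theta_j/(j+1)$. In both cases there is a constant $s_*>0$ such that
$$\theta(s_0,\dots,s_j)\le\theta_j(1-cs_0)\qquad(0\le s_j\le\dots\le s_0\le s_*).\tag{19}$$

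Take $t_k=\lceil\Lambda\exp(b^k)\rceil$ for $k\ge2$. Given a large $n$, choose $k$ with $t_k\le s_*n<t_{k+1}$. Then $s_{i+1}\le s_i/2$ for $i<j$, and $K(n)/n=o(s_0)$. By (12),
$$n^\alpha s_0^\chi\Pi^2\ge c\,\frac{t_k^\chi(t_k\cdots t_{k-j+1})^2}{t_{k+1}^{\,2j+\chi-\alpha}}\ge c\Lambda^\alpha,\tag{20}$$
with $c$ independent of $\Lambda$.

Let $H_0$ be the polynomial of degree at most $j$ that interpolates $H$ at $s_0,\dots,s_j$. Each Lagrange denominator has modulus at least $2^{-j}\Pi$, so $|H_0|\le C\max_i|H(s_i)|/\Pi$. Applying the definition of $\theta$ to $H-H_0$ gives
$$|H(1)|\le\sqrt{\theta(s_0,\dots,s_j)}\,\|H'\|+C\max_i|H(s_i)|/\Pi.$$
Now use the Cauchy-Schwarz inequality with the lower bound in (17), followed by (19) and (20):
$$V_n\le\gamma n\,\theta(s_0,\dots,s_j)\Big(1+\frac{CK(n)}n\Big)+\frac C{\Pi^2}\le\gamma n\theta_j(1-cs_0)+C\Lambda^{-\alpha}n^\alpha s_0^\chi.$$
For large $\Lambda$ this is at most $\varepsilon n^\alpha$ in each case:

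- If $\alpha<1$, then $\theta_j=0$.
- If $\alpha=1$ and $\chi=0$, then $\gamma\theta_j<\varepsilon$.
- If $\chi=1$, then $\gamma\theta_j=\varepsilon$, and the term $-c\varepsilon ns_0$ absorbs the last term.

The formula for $K(N)$ follows from the definition of $t_k$. ∎

## Appendix E: Proof of Proposition 4

Define $J_n$ and $\widetilde J_n$ by summing over the sensors. Use the smallest $\rho_m$ in $\zeta_n$, take $\kappa=\max_m1/(1+\gamma_m)$, and put $L_m=\ln(1+\varepsilon/v_m)$.

At time $n$, update the sensors' forms one at a time. Every intermediate sum dominates $J_{n-1}$. The proof of Lemma 2 therefore gives (6), gives (7) for each sensor that is not calibrated, and bounds the increment by $\ln(1+U_n/v_m)$ for each sensor $m$ that is.

For achievability, calibrate all sensors up to $n_2$. Afterwards apply the threshold rule only to a sensor $m$ minimizing $\pi_m/L_m$, and update that sensor first. The advance credits of the other sensors are $O(\kappa^{n-n_2})$ relative to $J_{n-1}$, so the lower bound in (8) holds up to a summable error. Bound (4) holds by the sensor with the smallest $\rho_m$. The first half of Appendix B then gives the stated cost.

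For the converse, take optimal schedules and let $n=\lfloor N_*\rfloor$. By achievability they contain $O(\ln n)$ calibrations. List these chronologically, with multiplicity, and let $K_m$ count those of sensor $m$ up to time $n$. Step 1 of Appendix B gives $\ln\det J_n\le\sum_mK_mL_m+C$. Steps 2 and 3 apply after summing (3) over the sensors. Hence
$$\sum_mK_mL_m\ge P(P+1)\ln N_*+\ln\ln N_*-C.$$
Multiplying by $\min_m\pi_m/L_m$ bounds the total cost from below. ∎
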